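\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\ensuremath{\operatorname{\textsc{Opt}}}\xspace}
\newcommand{\RP}{\ensuremath{\operatorname{\textsc{RP}}}\xspace}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}

\title{Online Packing with a Sample of the Optimal Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Packing, requests arrive in adversarial order, each request offers a choice of items, and each item has a profit and a size in each of $d$ knapsacks. No online algorithm is competitive. For one knapsack and unit profits, Boyar, Favrholdt, and Larsen obtained the ratio $\frac{e-1}{e}$ from the average item size in an optimal solution. With $d$ knapsacks, the average size vector gives only $O(1/\log d)$.

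We show that a small sample of the optimal solution restores their guarantee in every dimension. Given the optimal profit and $\tilde O(d)$ sampled items, a deterministic polynomial-time algorithm is $(\frac{e-1}{e}-O(\eps))$-competitive for any fixed $\eps$, provided that sizes are at most of order $\eps^2/\log(d/\eps)$. The order and all other requests are arbitrary. Under the same kind of size bound, their two error curves for untrusted predictions also carry over. With accurate predictions, randomization and $\tilde O(d)$ further listed items remove the size bound.

As $d$ grows, the ratio is optimal among predictions that depend only on the items of an optimal solution. The length, $\tilde O(d^2)$ bits, is nearly optimal too: ratio $0.51$ already requires $\Omega(d^2)$ bits. Both bounds use requests with several options. For $d$-dimensional Unit Profit Knapsack, where each request is one item, a sample of size $d^{O(\log d)}$ gives asymptotic ratio $1-O(\eps)$, with no bound on the running time.
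\end{abstract}

\section{Introduction}

We study Online Packing, also called online resource allocation~\cite{DJSW19}. There are $d$ knapsacks of capacity~$1$. An \emph{item} $(a,v)$ has a size vector $a\in[0,1]^d$ and a profit $v>0$. A \emph{request} is a finite nonempty set of items, its \emph{options}. When a request arrives, the algorithm irrevocably accepts at most one of its options. It tries to maximize its profit while keeping the total size in each knapsack at most~$1$. Multidimensional knapsack, generalized assignment, call admission with routing, and combinatorial auctions are special cases.

No algorithm is competitive, even with one knapsack, unit profits, and one option per request. Boyar, Favrholdt, and Larsen~\cite{BFL22} showed that one number repairs this case: the average size of the items in an optimal solution gives the ratio $\frac{e-1}{e}$. This prediction describes the optimal solution and nothing else. It says nothing about the order of arrival, or about the rejected requests, which may be the vast majority. We ask whether a short prediction of this kind suffices for Online Packing in general.

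The average does not suffice, by a standard type of construction. Let $d=2^k$, let $J_0$ contain all knapsacks, and let $J_{i+1}$ be a random half of $J_i$. In round $i=0,\dots,k$, each knapsack in $J_i$ is offered $2^iB$ unit profit items that have size $1/(2^iB)$ there and size $0$ elsewhere. The optimal solution always fills all knapsacks with $Bd(1+k/2)$ items, so its average size vector is fixed. Every item accepted online adds $1/(Bd)$ to the expected load of the knapsack in $J_k$. Hence, the expected online profit is at most $Bd$, and the ratio is at most $2/(2+\log_2d)$.

At the other extreme, a list of the whole optimal solution reduces the problem to vertex-weighted matching. That list has unbounded length, and a histogram of rounded size vectors has exponentially many entries. We show that a nearly linear number of sampled items is enough.

\subsection{Previous Work}

Besides the ratio for accurate predictions, Boyar et al.~\cite{BFL22} give guarantees in terms of the factor $r$ between the true and the predicted average. One of their algorithms has ratio $r\frac{e-1}{e}$ for $r\le1$ and $\frac{e-r}{e}$ for $1\le r\le e$. The other has ratio $\min\{\frac r2,\frac1{2r}\}$. For one knapsack, there are also results on advice complexity~\cite{BKKR14}, predicted frequencies~\cite{IKQP21}, and a predicted critical density~\cite{DKLSMH25}.

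For many knapsacks and no predictions, exponentially growing prices give logarithmic ratios when the profits are suitably bounded~\cite{AAP93,BN09}. The ratio $\frac{e-1}{e}$ is known for problems where each item uses a single knapsack: matching~\cite{KVV90,AGKM11}, AdWords with small bids~\cite{MSVV07}, and assignment of small items with free disposal~\cite{FKMMP09}. Ma and Simchi-Levi~\cite{MS20} give tight ratios for weighted matching when the possible profits are known in advance. Antoniadis et al.~\cite{AGKK20} predict the weight of the optimal edge at each offline vertex.

Predictions for general packing have mainly taken two forms. The first is a suggested decision for every request~\cite{TD21,GLS24}. The second is a vector of dual prices or weights~\cite{ALMV24}; see~\cite{DH09,LMRX21,CP23} for related allocation problems. Such a vector is short and can be nearly optimal. However, it is computed from the whole input, so it also depends on requests that the optimal solution rejects.

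The closest work on general packing allows adversarial changes to a stochastic input. Argue et al.~\cite{AGMS22} obtain constant ratios, and Ghuge, Singla, and Wang~\cite{GSW25} obtain $1-\eps$; see also~\cite{FSW26} on learning from samples. These robust algorithms use timing: either the good requests arrive at random times, or their expected consumption is known as a function of time. We have no such information. We know of no earlier ratio independent of $d$ from a polynomial-size description of the optimal solution alone.

Several of our tools are borrowed. Prices that are exponential in consumption minus a reference consumption are from~\cite{GSW25}. There the reference is a given schedule, whereas ours is generated by the prices themselves. Splitting profit into payments and surplus is standard~\cite{FGL15}. Our reserve prices play the role of the threshold functions in~\cite{BFL22,MS20}. The integral condition on them is familiar from one-way trading~\cite{EFKT01,DRSSVV11}, where prescribed error curves were studied in~\cite{ADEL24}. Controlling adaptivity by counting short transcripts is from adaptive data analysis~\cite{DFHPRR15}. Section~\ref{sec:single} uses a density increment argument in the style of~\cite{GPW17}.

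\subsection{Preliminaries}

A \emph{solution} of a sequence $\sigma$ is a multiset $O$ of items, taken from distinct requests, that fits in the knapsacks. Its profit is $v(O)$, and $\OPT(\sigma)$ is the largest such profit. A \emph{scheme} consists of an online algorithm and a map from multisets of items to predictions. It is \emph{$c$-competitive} if, given the prediction for any optimal solution of $\sigma$, the algorithm has expected profit at least $c\OPT(\sigma)$ minus a constant. The constant may depend on $d$, but not on $\sigma$ or the prediction.

Throughout, $\eps\le\frac1{10}$ is the reciprocal of an integer, and $R\ge1$ is a parameter for the range of errors. We use $R=1$ for accurate predictions. Let
\[
 m=\left\lceil \eps^{-2}\ln(8dR^2/\eps)\right\rceil
 \qquad\text{and}\qquad
 K=\left\lceil 2dm\,\eps^{-2}\ln(8d)\right\rceil .
\]
An item is \emph{small} if all its sizes are at most $1/m$. The notation $\tilde O$ hides powers of $\log d$, for fixed $\eps$ and $R$. Vector inequalities are coordinatewise, and $x^+=\max\{x,0\}$.

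A \emph{plan} is a finite list of pairs $(b_k,w_k)$ with $b_k\in\mathbb R^d_{\ge0}$, $w_k>0$, and $\sum_kb_k\le\one$. Its \emph{value} is $\sum_kw_k$. The pair $(b_k,w_k)$ predicts that items shaped like $b_k$ will use the space $b_k$ and earn $w_k$.

We use two standard inequalities for independent random variables~\cite{M89}. If the variables lie in $[0,\beta]$ and their sum has mean at most $1$, then the sum exceeds $1+\eps$ with probability at most $e^{-\eps^2/(3\beta)}$ (Chernoff). If a function of $n$ variables changes by at most $\beta$ when one variable changes, then it deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/(n\beta^2)}$ (McDiarmid).

\subsection{Our Results}

Our main result is that every solution $O$ has a plan of $K=\tilde O(d)$ pairs, found by sampling, with the following property. On every sequence of small options that has $O$ as a solution, the deterministic algorithm \textsc{Reserve Price} (\RP) earns at least $(\frac{e-1}{e}-16\eps)v(O)$ (Theorem~\ref{thm:main}). The adversary may choose the other requests and the order after seeing the plan. For arbitrary sizes, a randomized algorithm achieves $\frac{e-1}{e}-18\eps$ with $2^{1/\eps}dm$ additional listed items (Theorem~\ref{thm:large}). For independent requests with small options and bounded profits, one earlier input provides a plan, and the guarantee survives arbitrary insertions and reordering (Theorem~\ref{thm:learn}). No scheme is better than $(\frac{e-1}{e}+\frac1d)$-competitive (Theorem~\ref{thm:kvv}).

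For untrusted predictions and small options, \RP attains a family of error curves, up to $O(\eps)$, in every dimension. The family includes both curves of~\cite{BFL22} (Corollary~\ref{cor:curves}). Its maximal members cannot be improved, even in one dimension (Theorem~\ref{thm:area}).

Apart from its value, our plan takes $\tilde O(d^2)$ bits. A scheme that is told the optimal profit still needs $\Omega(d^2)$ bits to be $0.51$-competitive (Theorem~\ref{thm:bits}). This bound uses requests with exponentially many options. Our negative results do not apply to advice computed from the entire input.

Finally, with unit profits and one option per request, a sample of size $d^{O(\log d)}$ gives the ratio $1-22\eps$ once the optimum is at least $2dm/\eps$ (Theorem~\ref{thm:single}). That algorithm is not efficient, and we do not know whether a polynomial sample suffices.

\section{The Reserve Price Algorithm}\label{sec:alg}

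Algorithm~\ref{alg:rp} is a template that receives a plan $(b_k,\hat w_k)$ of value $\hat W$. It cuts the space of each pair into $m$ \emph{lots} with increasing reserve prices. A lot is released for general use when its whole size vector is worth its reserve price. Let $z$ be the total size of the accepted items and $y$ the total size of the released lots. At all times, the price of knapsack $j$ is
\begin{equation}\label{eq:price}
 p_j=p_0\exp\bigl(\eps(\lfloor mz_j\rfloor-\lfloor my_j\rfloor)\bigr),
\end{equation}
where $p_0$ is the integer power of two with
\begin{equation}\label{eq:start}
 \frac{\eps\hat W}{2R}<\frac{dp_0}{\eps m}\le\frac{\eps\hat W}{R}.
\end{equation}
Thus, when demand for one knapsack displaces a lot, the other knapsacks of that lot become cheaper.

The reserve prices come from an \emph{admissible} function, that is, a measurable $\gamma\colon(0,\infty)\to[0,1]$ with $\int_0^\infty\gamma(t)\,dt/t\le1$. Define
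\[
 \Gamma(x)=\int_0^x\frac{\gamma(t)}{t}\,dt,\qquad
 g(x)=\int_0^x\gamma(t)\,dt,\qquad
 t_\ell=\min\{x:\Gamma(x)\ge\ell/m\}
\]
for $\ell=1,\dots,m$, where $\min\emptyset=\infty$. The function $g$ is nondecreasing and $1$-Lipschitz, with $g(0)=0$. Moreover, $g(x)=\int_0^xt\,d\Gamma(t)$, and the points $t_\ell\le x$ cut $[0,x]$ into intervals on each of which $\Gamma$ grows by at most $1/m$. Hence,
\begin{equation}\label{eq:reserve}
 \frac1m\sum_{\ell:\,t_\ell\le x}t_\ell\ \ge\ g(x)-\frac xm .
\end{equation}

\begin{algorithm}
\begin{algorithmic}[1]
\State $z\gets0$; $y\gets0$; all lots $(k,\ell)$, $1\le\ell\le m$, are unreleased
\For{each request}
  \While{some unreleased lot $(k,\ell)$ has $p\cdot b_k\ge t_\ell\hat w_k$}
    \State Release it; $y\gets y+(1-2\eps)b_k/m$
  \EndWhile
  \State $(a,v)\gets$ an option maximizing $v-p\cdot a$ \label{line:post}
  \If{$v>p\cdot a$}
    \State Accept $(a,v)$; $z\gets z+a$
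  \EndIf
  \If{$z_j-y_j\ge\eps$ for some $j$}
    \State Halt, rejecting all further requests
  \EndIf
\EndFor
\end{algorithmic}
\caption{\textsc{Reserve Price}, \RP, for small options. Prices follow Eq.~\eqref{eq:price}.}
\label{alg:rp}
\end{algorithm}

The packing is feasible, since $z_j<y_j+\eps\le1-\eps$ before each acceptance and $1/m\le\eps$. Given the numbers $t_\ell$, the running time is polynomial.

We analyze \RP in three lemmas. The first concerns only the price rule, and we use it again in Section~\ref{sec:single}.

\begin{lemma}\label{lem:price}
Let $z$ and $y$ start at $0$ and grow in steps $(\Delta z,\Delta y)$ with $0\le\Delta z,\Delta y\le\frac3m\one$. Let $\Pay=\sum p\cdot\Delta z$ and $\Rel=\sum p\cdot\Delta y$, where $p$ is the price vector before the step. Then
\begin{enumerate}
\item $\Pay\ge(1-8\eps)\Rel-\eps\hat W/R$, and
\item if $z_j-y_j\ge\eps$ for some $j$, then $\Pay\ge2R\hat W$.
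\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi=\frac{p_0}{\eps m}\sum_je^{\eps m(z_j-y_j)}$. Its initial value $\Psi_0$ is the middle term of~\eqref{eq:start}. Move $(z,y)$ linearly through a step. Then $m(z_j-y_j)$ stays within $4$ of the value of $\lfloor mz_j\rfloor-\lfloor my_j\rfloor$ before the step. So $\partial\Psi/\partial z_j=-\partial\Psi/\partial y_j$ stays within a factor $e^{4\eps}$ of $p_j$. Summing over the steps gives
\[
 \Psi-\Psi_0\le e^{4\eps}\Pay-e^{-4\eps}\Rel .
\]
The first claim follows from $\Psi\ge0$. If $z_j-y_j\ge\eps$, then $\Psi\ge\frac{\Psi_0}{d}e^{\eps^2m}\ge4R\hat W$, so $\Pay\ge e^{-4\eps}(4-\eps)R\hat W\ge2R\hat W$.
\end{proof}

The adversary can present each item at the moment when it is most expensive. For a finite set $P$ of price vectors, we therefore let $h_P(a)=\max_{p\in P}p\cdot a$, with $h_\emptyset=0$. The \emph{surplus} of a sequence $\sigma$ and of a plan $L=(b_k,w_k)_k$ are
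\[
 S_P(\sigma)=\sum_{\text{requests}}\ \max_{\text{options }(a,v)}\bigl(v-h_P(a)\bigr)^+,
 \qquad
 S_P(L)=\sum_k\bigl(w_k-h_P(b_k)\bigr)^+ .
\]
We view a solution $O$ of $\sigma$ as a sequence with one option per request, so $S_P(O)\le S_P(\sigma)$.

The \emph{history} of a run is the set of price vectors used in Line~\ref{line:post}. However long the input is, the history can be described by $\tilde O(d)$ bits. This is why a small sample will suffice.

\begin{lemma}\label{lem:count}
For each $W>0$, there is a family $\PP(W)$ of at most $e^{\eps^2K}$ sets, depending only on $W,d,\eps$, and $R$, that contains the history of every run with $1/R\le\hat W/W\le R$.
\end{lemma}
\begin{proof}
By~\eqref{eq:start}, there are at most $2+2\log_2R\le m$ possible values of $p_0$. The integers $\lfloor mz_j\rfloor$ and $\lfloor my_j\rfloor$ are nondecreasing and at most $m$. Hence, all price vectors of the run lie on a walk of $2dm$ steps from $p_0\one$, where each step multiplies one coordinate by $e^{\eps}$ or $e^{-\eps}$. Let $\PP(W)$ consist of all subsets of such walks. Then
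\[
 |\PP(W)|\le m\,(2d)^{2dm}\,2^{2dm+1}\le(8d)^{2dm}\le e^{\eps^2K}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:profit}
Run \RP with the plan $(b_k,\hat w_k)_k$ on a sequence $\sigma$ of small options, and let $P$ be the history. Let $1/R\le\hat W/W\le R$, and let $L=(b_k,w_k)_k$ be a plan with the same size vectors and value at most $W$. Then
\[
 \RP(\sigma)\ge\sum_k\hat w_k\,g\!\left(\frac{w_k}{\hat w_k}\right)-12\eps W-\bigl(S_P(L)-S_P(\sigma)\bigr)^+ .
\]
\end{lemma}
\begin{proof}
Each acceptance and each release is a step in the sense of Lemma~\ref{lem:price}.

\paragraph*{Case 1: \RP halts.}
Then $\RP(\sigma)\ge\Pay\ge2R\hat W\ge W$. This suffices, since $g(x)\le x$.

\paragraph*{Case 2: \RP does not halt.}
Every request is served at some $p\in P$ and contributes $\max_{(a,v)}(v-p\cdot a)^+$ to $\RP(\sigma)-\Pay$. Thus,
\begin{equation}\label{eq:split}
 \RP(\sigma)\ge\Pay+S_P(\sigma).
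\end{equation}
Let $x_k=\min\{h_P(b_k),w_k\}/\hat w_k$ and $G=\sum_k\hat w_kg(x_k)\le W$. The while-loop has ended whenever Line~\ref{line:post} is reached. So every lot $(k,\ell)$ with $t_\ell\le x_k$ has been released, and it contributed at least $(1-2\eps)t_\ell\hat w_k/m$ to $\Rel$. By~\eqref{eq:reserve},
\[
 \Rel\ge(1-2\eps)(G-W/m)\ge G-3\eps W .
\]
Lemma~\ref{lem:price} now gives $\Pay\ge G-12\eps W$. Since $g$ is $1$-Lipschitz,
\[
 G+S_P(L)=\sum_k\hat w_k\left(g(x_k)+\frac{w_k}{\hat w_k}-x_k\right)\ge\sum_k\hat w_k\,g\!\left(\frac{w_k}{\hat w_k}\right).
\]
Substituting these two bounds into~\eqref{eq:split} proves the lemma.
\end{proof}

Accordingly, we measure the quality of a plan $L$ of value $W$ by its \emph{deficit}
\[
 \eta(L,\sigma)=\max_{P\in\PP(W)}\bigl(S_P(L)-S_P(\sigma)\bigr)^+ .
\]
The deficit does not depend on the order of $\sigma$, and adding requests or options cannot increase it.

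\section{Accurate Predictions}

In this section, $R=1$ and $\gamma$ is the indicator function of $[1/e,1]$. Thus, $t_\ell=e^{\ell/m-1}$ and $g(1)=\frac{e-1}{e}$. By Lemmas~\ref{lem:count} and~\ref{lem:profit}, if \RP receives a plan $L$ of value $W$ and all options are small, then
\begin{equation}\label{eq:accurate}
 \RP(\sigma)\ge\left(\tfrac{e-1}{e}-12\eps\right)W-\eta(L,\sigma).
\end{equation}

\subsection{Positive Results}

If each item of a solution $O$ uses only one knapsack, no sampling is needed. Take one pair for each knapsack that $O$ uses, consisting of its unit vector and the profit that $O$ earns there. Since $h_P$ is linear on each coordinate axis, this plan has deficit $0$. So one number per knapsack suffices for generalized assignment with small items, without free disposal. In general, we sample.

\begin{lemma}\label{lem:sample}
Every nonempty solution $O$ has a plan $L$ with $K$ pairs, value $W\ge(1-3\eps)v(O)$, and $\eta(L,O)\le\eps W$. Sampling $K$ items of $O$ produces such a plan with probability at least $0.9$.
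\end{lemma}
\begin{proof}
Let $V=v(O)$. Discard the items with $\|a\|_\infty>dv/(\eps V)$. Since $\sum_O\|a\|_\infty\le d$, the remaining items have total profit $V'\ge(1-\eps)V$. Draw $K$ of them independently, choosing $(a,v)$ with probability $v/V'$. Turn each drawn item into the pair
\[
 \left(\frac{V'}{K}\cdot\frac av,\ \frac{V'}{K}\right).
\]

Each size in a pair is at most $d/(\eps K)$, and the expected sum of the size vectors is at most $\one$. By Chernoff's inequality, the sum is at most $(1+\eps)\one$, except with probability $d\,e^{-\eps^3K/(3d)}\le\frac1{64}$.

Let $W=V'/(1+2\eps)\ge(1-3\eps)V$, and fix $P\in\PP(W)$. Each pair has surplus in $[0,V'/K]$. Since $h_P$ is positively homogeneous, the expected total surplus is at most $S_P(O)$. By McDiarmid's inequality, the total exceeds $S_P(O)+\eps V'$ with probability at most $e^{-2\eps^2K}$. By Lemma~\ref{lem:count}, this happens for some $P\in\PP(W)$ with probability at most $e^{-\eps^2K}\le\frac1{64}$.

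Suppose neither failure occurs. Round every size up to a multiple of $\eps/K$, which cannot increase any surplus. Then divide all sizes and profits by $1+2\eps$. The result is a plan $L$ of value $W$ with $S_P(L)\le S_P(O)+\eps W$ for all $P\in\PP(W)$.
\end{proof}

\begin{theorem}\label{thm:main}
Give \RP the plan of Lemma~\ref{lem:sample} for $O$. On every sequence $\sigma$ of small options that has $O$ as a solution,
\[
 \RP(\sigma)\ge\left(\tfrac{e-1}{e}-16\eps\right)v(O).
\]
\end{theorem}
\begin{proof}
Apply~\eqref{eq:accurate}, using $\eta(L,\sigma)\le\eta(L,O)\le\eps W$ and $(1-3\eps)v(O)\le W\le v(O)$.
\end{proof}

For arbitrary sizes, we use a theorem of Aggarwal et al.~\cite{AGKM11}. Suppose the offline vertices of a bipartite graph have known weights, and the other vertices arrive online with their edges. The graph and the order are fixed in advance. Then a randomized online algorithm matches offline vertices of expected weight at least $\frac{e-1}{e}$ times the maximum.

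\begin{theorem}\label{thm:large}
There is a randomized algorithm with the following property. Every solution $O$ has a prediction, consisting of at most $2^{1/\eps}dm$ items and at most $K$ pairs, with which the algorithm has expected profit at least $(\frac{e-1}{e}-18\eps)v(O)$ on every sequence that has $O$ as a solution. Sizes are unrestricted.
\end{theorem}
\begin{proof}
We form disjoint layers $D_1,\dots,D_{1/\eps}$ of $O$, and write $n_i=|D_1|+\dots+|D_i|$. Among the items outside the earlier layers, $D_i$ takes the $m$ largest in each dimension and the $n_{i-1}$ most profitable. It takes all of them if too few remain. Then $n_i\le2n_{i-1}+dm$, so $n_i\le2^idm$.

Choose $i$ with $v(D_i)\le\eps v(O)$. Let $O_1$ be the union of the layers before $D_i$, and let $O_2=O\setminus(O_1\cup D_i)$. Let $C_j$ be the space that $O_1$ leaves in knapsack $j$. By the construction of $D_i$, every item of $O_2$ has $a_j\le C_j/m$ for all $j$. Also, any $|O_1|$ or fewer items of $O_2$ have total profit at most $\eps v(O)$.

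The prediction consists of $O_1$ and the plan of Lemma~\ref{lem:sample} for $O_2$, with sizes measured relative to the capacities $C_j$ (taking $0/0=0$). If $O_2$ is empty, the plan and \RP are omitted.

Each request first goes to the matching algorithm. Its offline vertices are the items of $O_1$, weighted by profit, and a request is adjacent to those that are among its options. If the request is matched, we accept the matched item. Otherwise, we delete its options with $a_j>C_j/m$ for some $j$ and pass what remains to \RP, which uses the capacities $C_j$.

The matching earns at least $\frac{e-1}{e}v(O_1)$ in expectation. It takes at most $|O_1|$ requests. So, for every outcome, the sequence $\sigma'$ passed to \RP has $S_P(\sigma')\ge S_P(O_2)-\eps v(O)$ for all $P$. As in Theorem~\ref{thm:main}, \RP earns at least $(\frac{e-1}{e}-16\eps)v(O_2)-\eps v(O)$. The result follows from $v(O_1)+v(O_2)\ge(1-\eps)v(O)$.
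\end{proof}

The plan need not come from the current input. In the next theorem, $\sigma'$ can be thought of as yesterday's input and $\sigma''$ as today's input before an adversary tampers with it.

\begin{theorem}\label{thm:learn}
Suppose all options are small and have profit at most $1$. Let $\sigma'$ and $\sigma''$ each consist of one request from each of $n$ unknown distributions, with all $2n$ requests independent. Give \RP an optimal solution of $\sigma'$ as its plan, with profits scaled to have sum $\lfloor\OPT(\sigma')\rfloor$. (If this is $0$, reject everything.) With probability at least $1-2^{-m}$, every sequence $\sigma$ obtained from $\sigma''$ by inserting and reordering requests satisfies
\[
 \RP(\sigma)\ge\left(\tfrac{e-1}{e}-15\eps\right)\OPT(\sigma')-2K .
\]
\end{theorem}
\begin{proof}
Fix an integer $W\ge2K$ and $P\in\PP(W)$. The variables $X'=S_P(\sigma')$ and $X''=S_P(\sigma'')$ are sums of independent variables in $[0,1]$ and have the same mean $\mu$. Hence,
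\[
 \E\bigl[(1+\eps)^{X'}(1-\eps)^{X''}\bigr]\le e^{\eps\mu}e^{-\eps\mu}=1 .
\]
Call $(W,P)$ \emph{bad} if $X''\le W$ and $X'\ge X''+3\eps W$. In that case, the product in the expectation is at least $(1+\eps)^{3\eps W}(1-\eps^2)^W\ge e^{\eps^2W}$. By Markov's inequality and Lemma~\ref{lem:count}, some pair is bad with probability at most
\[
 \sum_{W\ge2K}e^{\eps^2K-\eps^2W}\le2\eps^{-2}e^{-\eps^2K}\le2^{-m}.
\]

Suppose no pair is bad, and let $W=\lfloor\OPT(\sigma')\rfloor$. If $W<2K$, the claim is trivial. Otherwise, the plan $L$ satisfies $S_P(L)\le\min\{W,S_P(\sigma')\}$ for all $P$. So $S_P(L)>S_P(\sigma'')+3\eps W$ would make $(W,P)$ bad. Thus, $\eta(L,\sigma)\le\eta(L,\sigma'')\le3\eps W$, and~\eqref{eq:accurate} applies.
\end{proof}

\subsection{Negative Result}

We use the triangular instance for online matching~\cite{KVV90,MSVV07}, in a form that we need again in Section~\ref{sec:bits}. Let $f(\beta)=\beta(1-e^{-1/\beta})$, so $f(1)=\frac{e-1}{e}$.

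\begin{lemma}\label{lem:triangle}
Let $\pi$ be a uniformly random ordering of $q$ knapsacks, independent of all other randomness. In phase $i=1,\dots,q$, an algorithm may load only $\pi(i),\dots,\pi(q)$ among these. Its actions through phase $i$ depend on $\pi$ only through $\pi(1),\dots,\pi(i-1)$. Suppose the expected total load $x_i$ placed on the $q$ knapsacks in phase $i$ is at most $\beta\in(0,1]$ for all $i$. Then $\sum_ix_i\le qf(\beta)+1$.
\end{lemma}
\begin{proof}
Let $n_i=q-i+1$. Given everything through phase $i$, the knapsack $\pi(q)$ is uniform among the $n_i$ available ones. Its expected load is therefore $\sum_ix_i/n_i$, which is at most $1$. Let $\theta=e^{-1/\beta}$. Summing $x_i\le\theta q\,x_i/n_i+\beta(1-\theta q/n_i)^+$ over $i$ gives
\[
 \sum_ix_i\le\theta q+\beta\left(1+q\int_\theta^1\Bigl(1-\frac\theta s\Bigr)ds\right)=q\beta(1-\theta)+\beta .\qedhere
\]
\end{proof}

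\begin{theorem}\label{thm:kvv}
No scheme, deterministic or randomized, is better than $(\frac{e-1}{e}+\frac1d)$-competitive. This holds for unit profits and arbitrarily small sizes, even if the prediction lists all items of the optimal solution.
\end{theorem}
\begin{proof}
Order the $d$ knapsacks by a random $\pi$. Phase $i$ has $B$ requests. The options of each are the unit profit items of size $1/B$ in one of $\pi(i),\dots,\pi(d)$. Every optimal solution has $B$ items in each knapsack, so the prediction does not depend on $\pi$. Apply Lemma~\ref{lem:triangle} with $\beta=1$, and let $B\to\infty$.
\end{proof}

\section{Untrusted Predictions}

We now let $\gamma$ be any admissible function and define its \emph{curve} by $c(r)=r\,g(1/r)$. Here $r$ is the predicted profit divided by the true profit. For one knapsack that is filled by unit profit items, this is the error measure of~\cite{BFL22}.

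\subsection{Positive Result}

Each pair may have its own error, and the size vectors may be wrong as well.

\begin{theorem}\label{thm:untrusted}
Let $L=(b_k,w_k)_k$ be a plan of value $W$. Suppose \RP instead receives a plan $(\hat b_k,r_kw_k)_k$ of value $\hat W$, where $1/R\le\hat W/W\le R$ and $b_k\le\rho\hat b_k$ for all $k$ and some $\rho\ge1$. On every sequence $\sigma$ of small options,
\[
 \RP(\sigma)\ge\frac1\rho\sum_kc(\rho r_k)\,w_k-12\eps W-\eta(L,\sigma).
\]
\end{theorem}
\begin{proof}
The plan $L'=(\hat b_k,w_k/\rho)_k$ has value at most $W$, and $S_P(L')\le S_P(L)$ for all $P$. Apply Lemma~\ref{lem:profit} to $L'$. The history is in $\PP(W)$ by Lemma~\ref{lem:count}.
\end{proof}

Since $c(1/x)=\int_0^x\frac tx\,d\Gamma(t)$, dominated convergence shows that $c(r)\to0$ as $r\to0$ and as $r\to\infty$. So we can choose $R$, depending only on $\gamma$ and $\eps$, with $c(r)\le\eps$ outside $[1/R,R]$. Theorem~\ref{thm:untrusted} and Lemma~\ref{lem:sample} then cover all errors.

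\begin{corollary}\label{cor:curves}
With this $R$, give \RP the plan of Lemma~\ref{lem:sample} for $O$, with all profits multiplied by an unknown $r>0$. On every sequence $\sigma$ of small options that has $O$ as a solution, $\RP(\sigma)\ge(c(r)-16\eps)\,v(O)$.
\end{corollary}

The following three choices all have $\Gamma(\infty)=1$. The first two give the curves of~\cite{BFL22}.
\begin{itemize}
\item If $\gamma$ is the indicator function of $[1/e,1]$, then $c(r)=r\frac{e-1}{e}$ for $r\le1$ and $c(r)=\frac{e-r}{e}$ for $1\le r\le e$.
\item If $\gamma(t)=t$ for $t\le1$ and $\gamma(t)=0$ otherwise, then $c(r)=\min\{\frac r2,\frac1{2r}\}$.
\item If $\gamma(t)=\frac12(1+|\ln t|)^{-2}$, then integrating over $[\frac1{er},\frac1r]$ gives $c(r)\ge0.3\,(2+|\ln r|)^{-2}$.
\end{itemize}

\subsection{Negative Result}

The increasing sequences of one-way trading~\cite{EFKT01} show that these curves are maximal.

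\begin{theorem}\label{thm:area}
Suppose $\Gamma(\infty)=1$. Let $c^*\ge c$ everywhere, with strict inequality somewhere. Then, for some $\delta>0$, no randomized algorithm is $(c^*(r)-\delta)$-competitive for all $r$. This holds for $d=1$ and arbitrarily small sizes, even if the prediction lists all items of the optimal solution with profits multiplied by $r$.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists for every $\delta$. Choose $x^*$ with $g^*:=x^*c^*(1/x^*)>g(x^*)$. Let $\tilde g(x)=g(x)$ for $x<x^*$, and $\tilde g(x)=\max\{g(x),g^*\}$ otherwise.

Take any $0<x_1<\dots<x_n$ that include $x^*$. The prediction lists $B$ items of size $1/B$ and profit $1$. Phase $i$ presents $B$ items of size $1/B$ and profit $x_i$. If the input ends there, then $r=1/x_i$ and the optimal profit is $Bx_i$. Let $BG_i$ be the expected profit after phase $i$, and let $G_0=0$ and $x_{n+1}=\infty$. The capacity gives
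\[
 1\ge\sum_i\frac{G_i-G_{i-1}}{x_i}=\sum_iG_i\left(\frac1{x_i}-\frac1{x_{i+1}}\right).
\]
The $G_i$ are nondecreasing. Letting $B\to\infty$ and then $\delta\to0$, we may therefore replace $G_i$ by $\tilde g(x_i)$ on the right. Refining and extending the grid gives $\int_0^\infty\tilde g(x)x^{-2}dx\le1$. However, $\int_0^\infty g(x)x^{-2}dx=\Gamma(\infty)=1$, and $\tilde g>g$ on an interval because $g$ is continuous. This is a contradiction.
\end{proof}

\section{Advice Complexity}\label{sec:bits}

In the plan of Lemma~\ref{lem:sample}, all profits equal $W/K$, and each size takes one of $O(K/\eps)$ values. So the plan consists of the number $W$ and $O(Kd\log(K/\eps))=\tilde O(d^2)$ bits. We show that this is optimal up to logarithmic factors. With fewer bits, the algorithm cannot know which knapsacks the optimal solution uses together, and it then loses on two triangular instances at once. Note that $f(f(1))\approx0.5022$.

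\begin{theorem}\label{thm:bits}
There is a constant $\kappa>0$ such that, for all large $d$, no scheme whose prediction consists of the optimal profit and $s\le\kappa d^2$ bits is $0.51$-competitive. This holds for randomized algorithms, unit profits, and arbitrarily small sizes.
\end{theorem}
\begin{proof}
Let $q=1000$ and $n=\lfloor d/(2q)\rfloor$. Form $n$ \emph{blocks} and $n$ \emph{groups}, each consisting of $q$ knapsacks, and number the knapsacks of each group from $1$ to $q$. Let $B$ be large and $\alpha=1/(1.001\,nB)$. Every item has profit $1$. It has size $1/B$ in one block knapsack and size $\alpha$ in one knapsack of each group. No solution has more than $nqB$ items.

\paragraph*{The solutions.}
A \emph{coloring} assigns a number in $\{1,\dots,q\}$ to each block. It is \emph{balanced} if it uses no number more than $1.001\,n/q$ times. For large $n$, at least half of all colorings are balanced. For a tuple $\chi=(\chi_1,\dots,\chi_n)$ of balanced colorings, let $O(\chi)$ have $B$ items in each knapsack of each block $b$. These items use knapsack $\chi_u(b)$ of group $u$, for every $u$. Then $O(\chi)$ fits and has profit $nqB$.

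Fix a prediction that is given to $O(\chi)$ for at least a $2^{-s}$ fraction of the tuples, and let $\CC$ be the set of these tuples. The size of $\CC$ is at most the product of the sizes of its $n$ projections. So, for some $u$, the projection $\CC_u=\{\chi_u:\chi\in\CC\}$ contains at least a $2^{-s/n-1}$ fraction of all colorings. Let $\Delta$ be the expected Hamming distance from a uniformly random coloring to $\CC_u$. McDiarmid's inequality gives $2^{-s/n-1}\le e^{-2\Delta^2/n}$. Hence, $\Delta\le\sqrt{s+n}\le0.004\,n$ for small enough $\kappa$ and large $d$.

\paragraph*{The input.}
Choose, uniformly and independently, a coloring $\phi$, an ordering $\pi$ of group $u$, and an ordering $\pi_b$ of each block $b$. Phase $i=1,\dots,q$ treats the blocks with $\phi(b)=i$, one at a time. Block $b$ is treated in $q$ batches of $B$ requests. The options of a request in batch $\ell$ are all items that use one of $\pi_b(\ell),\dots,\pi_b(q)$ and one of $\pi(i),\dots,\pi(q)$. They may use any knapsack in each of the other groups.

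The coloring $\psi=\pi\circ\phi$ is uniform. After the last phase, choose $\chi\in\CC$ with $\chi_u$ nearest to $\psi$. For each block $b$ with $\chi_u(b)\ne\psi(b)$, append the $qB$ items of $O(\chi)$ in that block, each as its own request.

For any other block $b$, the items of $O(\chi)$ in $\pi_b(\ell)$ are options in batch $\ell$. Thus, $O(\chi)$ is an optimal solution, and the fixed prediction is the one for $O(\chi)$.

\paragraph*{The profit.}
Condition on $\phi$ and $\pi$, and apply Lemma~\ref{lem:triangle} to the batches of one block. The algorithm accepts at most $qB\beta$ items there in expectation, where $\beta=f(1)+1/q$. A phase has $n/q$ blocks in expectation. So it places an expected load of at most $nB\beta\alpha\le\beta$ on group $u$.

Now apply Lemma~\ref{lem:triangle} to group $u$. The expected profit during the phases is at most
\[
 \frac{qf(\beta)+1}{\alpha}=1.001\bigl(f(\beta)+0.001\bigr)\,nqB<0.505\,nqB,
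\]
since $f(\beta)<0.503$. The appended requests add at most $\Delta qB\le0.004\,nqB$ in expectation. Letting $B\to\infty$ completes the proof.
\end{proof}

\section{Multidimensional Unit Profit Knapsack}\label{sec:single}

Theorems~\ref{thm:kvv} and~\ref{thm:bits} force the algorithm to choose among options. We now consider the problem of~\cite{BFL22} in $d$ dimensions, where each request is a single item of profit $1$. Here a larger sample gives a ratio close to $1$.

\begin{theorem}\label{thm:single}
Fix $\eps$ and let $d\ge2$. For unit profits and one option per request, there is a deterministic algorithm with the following property. Let $O$ be a solution with $N\ge2dm/\eps$ items. Given $N$ and a suitable sample of $d^{O(\log d)}$ items of $O$, the algorithm accepts at least $(1-22\eps)N$ items on every sequence that has $O$ as a solution. The constant in the exponent depends on $\eps$.
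\end{theorem}

The loss of \RP comes from items of $O$ that displace lots meant for other items of $O$. To avoid this, we let accepted items take over the space of sampled items that resemble them. Resemblance must hold with respect to the set of items that the algorithm will later reject. We avoid circularity by using levels: the tests at one level describe everything that can happen at the higher levels.

\subsection{The Algorithm}

Let $W=(1-5\eps)N$, $M=d/\eps$, and $X=\{0,\eps,2\eps,\dots,M\}^d$. An item with $Wa\le M\one$ has a \emph{type} in $X$, obtained by rounding $Wa$ up. Other items are rejected. We regard an item as a mass of $1/W$ at its type. The \emph{load} of a measure $\mu$ on $X$ is $\bar\mu=\int x\,d\mu$. The load of an item is at least its size, and it is at most $M/W\le1/m$ in each coordinate.

At most $dW/M\le\eps N$ items of $O$ have no type. Let $\nu$ be the distribution of the type of a uniformly random item among the others. Then $\bar\nu\le(\frac{1-5\eps}{1-\eps}+\eps)\one\le(1-3\eps)\one$. For every $U\subseteq X$, the input contains mass at least $\nu(U)$ in $U$. The prediction consists of $N$ and the empirical distribution $Q$ of a sample from $\nu$. Lemma~\ref{lem:tests} will ensure that $\bar Q\le(1-2\eps)\one$.

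Each type has a \emph{level} in $\{0,\dots,m\}$, initially $0$. It is \emph{open} while its level is below $m$. To \emph{raise} a type $x$ is to add one to its level. This releases the sample mass $Q(x)/m$ at $x$, whose load is added to $y$. Accepted mass first joins a measure $A$ of \emph{pending} mass. When mass leaves $A$, its load is added to $z$. Prices follow~\eqref{eq:price} and~\eqref{eq:start} with $\hat W=R=1$. The algorithm is given as Algorithm~\ref{alg:exchange}.

\begin{algorithm}
\begin{algorithmic}[1]
\For{each item}
  \While{some open type has $p\cdot x\ge1$, or $\bar A_j>2/m$ for some $j$}
    \If{some open type has $p\cdot x\ge1$} \Comment{a \emph{sale}}
      \State Raise all open types with $p\cdot x\ge1$, simultaneously
    \Else \Comment{an \emph{exchange}}
      \State Choose $F$ by Lemma~\ref{lem:piece}
      \State Remove mass $Q(F)/m$ from $A$, in proportion to $A$ restricted to $F$
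      \State Raise all types in $F$
    \EndIf
    \State Remove from $A$ all mass at level $m$ \Comment{this mass is \emph{booked}}
  \EndWhile
  \If{the item has an open type}
    \State Accept it and add it to $A$; halt if the total accepted mass is at least $1$
  \EndIf
\EndFor
\end{algorithmic}
\caption{Sales and exchanges, for one option per request.}
\label{alg:exchange}
\end{algorithm}

It remains to define the tests used for choosing $F$. Let
\[
 J=1+\left\lceil\eps^{-1}\ln(m/\eps)\right\rceil,\qquad
 \tau=\frac{\eps^J}{m^2M},\qquad
 T=m(2dm+1)+\lceil m/\tau\rceil .
\]
Let $\GG_m$ consist of the subsets $\{x:x_j\ge\theta\}$ and $\{x:p\cdot x\ge\theta\}$ of $X$, and their complements. Here $\theta$ is real, and $p$ ranges over the vectors with $p_j=p_0e^{\eps n_j}$ for integers $|n_j|\le m$.

For $\ell=m-1,\dots,0$, an \emph{$\ell$-program} is a sequence of at most $T$ instructions, each of one of two forms:
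\begin{itemize}
\item raise all open types in $G$, where $G\in\GG_m$;
\item raise all types of level $i$ in $G_1\cap\dots\cap G_J$, where $\ell\le i<m$ and $G_1,\dots,G_J\in\GG_{i+1}$.
\end{itemize}
Its \emph{outcome} is the set of types that are still open at the end, when all types start at level $\ell$. Let $\GG_\ell$ consist of $\GG_{\ell+1}$, the outcomes of all $\ell$-programs, and their complements. These families depend only on $d$ and $\eps$.

\subsection{Positive Result}

\begin{lemma}\label{lem:tests}
For fixed $\eps$, a sample of size $d^{O(\log d)}$ has, with probability at least $0.9$, both $\bar Q\le(1-2\eps)\one$ and $Q(G)\le\nu(G)+\eps$ for all $G\in\GG_0$.
\end{lemma}
\begin{proof}
For fixed $\eps$, we have $m=O(\log d)$, and $J$, $T$, and $\ln|\GG_m|$ are bounded by polynomials in $d$. There are at most $((m+2)|\GG_{\ell+1}|^J)^T$ different $\ell$-programs. Hence, $\ln(m|\GG_\ell|)\le O(TJ)\ln(m|\GG_{\ell+1}|)$, which gives $\ln|\GG_0|\le d^{O(\log d)}$. By McDiarmid's inequality and a union bound, $O(\eps^{-2}\ln|\GG_0|+\eps^{-2}M^2\ln d)$ samples suffice.
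\end{proof}

We call such a sample \emph{suitable} and fix one. We write $A(G\mid F)=A(G\cap F)/A(F)$, and likewise for $Q$.

\begin{lemma}\label{lem:piece}
Suppose $A$ is supported on open types and $\bar A_j>2/m$. Then there are $i<m$ and $G_1,\dots,G_J\in\GG_{i+1}$ such that the set $F$ of types of level $i$ in $G_1\cap\dots\cap G_J$ has $A(F)\ge\max\{\tau,Q(F)/m\}$ and is either
\begin{itemize}
\item \emph{light}: $Q(F)\le\eps A(F)$, or
\item \emph{regular}: not light, and $A(G\mid F)\le Q(G\mid F)+\eps$ for all $G\in\GG_{i+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We have
\[
 \int_0^M\Bigl(A-\frac Qm\Bigr)\bigl(\{x:x_j\ge\theta\}\bigr)\,d\theta=\bar A_j-\frac{\bar Q_j}{m}>\frac1m .
\]
So some $G_1\in\GG_m$ has $A(G_1)-Q(G_1)/m>1/(mM)$. Hence, for some $i<m$, the set $F$ of types of level $i$ in $G_1$ has $A(F)\ge Q(F)/m+1/(m^2M)$.

While $F$ is neither light nor regular, choose $G\in\GG_{i+1}$ with $A(G\mid F)>Q(G\mid F)+\eps$, and replace $F$ by $F\cap G$. This keeps more than an $\eps$ fraction of $A(F)$, and it multiplies $Q(F)/A(F)$ by at most $1-\eps$. That quotient is initially at most $m$, so $F$ would be light after $J-1$ replacements. The process therefore ends with a set as required. If fewer than $J$ sets were used, we repeat $G_1$.
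\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We first show that the run is feasible and short, and then compare the accepted mass with the sample.

\paragraph*{Feasibility.}
When the while-loop ends, $\bar A\le\frac2m\one$ and every open type has $p\cdot x<1$. One item is then added, so $\bar A\le\frac3m\one$ at all times. Until the loop next ends, each coordinate of $z$ grows by at most $3/m$, so each price grows by a factor of at most $e^{3\eps}$. Thus, pending mass always has $p\cdot x\le e^{3\eps}$, and each iteration is a step in the sense of Lemma~\ref{lem:price}.

While the accepted mass is below $1$, we have $\Pay\le e^{3\eps}<2$. By Lemma~\ref{lem:price}, $z_j<y_j+\eps\le1-\eps$. So the total accepted load, $z+\bar A$, never exceeds $\one$.

\paragraph*{The number of iterations.}
Each type belongs to the set $F$ of at most $m$ exchanges, and iterations occur only while the accepted mass is below $1$. Therefore,
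\begin{equation}\label{eq:pieces}
 \sum_{\text{exchanges}}A(F)\le m .
\end{equation}
So there are at most $m/\tau$ exchanges. Prices change at most $2dm$ times, and at most $m$ sales occur while they are unchanged. Hence, there are at most $T$ iterations, and they form a $0$-program.

If the algorithm halts, it has accepted at least $W$ items, and we are done. Assume it does not. Let $\mu_s$ be the sample mass released in sales and $\mu_b$ the booked mass. Let $\mu_x$ be the sample mass released in exchanges. It equals the \emph{exchanged} mass, that is, the mass removed from $A$ other than by booking. We have $\mu_s+\mu_x\le1$, and the accepted mass is $A(X)+\mu_x+\mu_b$. By~\eqref{eq:pieces}, light exchanges contribute at most $\eps$ to $\mu_x$.

\paragraph*{Booked mass pays for the sales.}
Let $D$ be the contribution of the exchanged mass to $\Pay$. In an exchange, $0\le p\cdot x<1$ on $F$, so $D\le\mu_x$. If $F$ is regular, we integrate the regularity condition for the sets $\{x:p\cdot x\ge\theta\}$ over $\theta\in[0,1]$. This shows that the mean of $p\cdot x$ on $F$ under $Q$ is at least its mean under $A$, minus $\eps$. Allowing a further $\eps$ for the light exchanges, we get $\Rel\ge\mu_s+D-2\eps$. By Lemma~\ref{lem:price},
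\[
 e^{3\eps}\mu_b+D\ \ge\ \Pay\ \ge\ (1-8\eps)(\mu_s+D-2\eps)-\eps\ \ge\ \mu_s+D-11\eps .
\]
Hence,
\begin{equation}\label{eq:booked}
 \mu_b\ge\mu_s-14\eps .
\end{equation}

\paragraph*{The types that stay open.}
Let $U\in\GG_0$ be the set of types that are open at the end. Let $\mu_U$ be the sample mass in $U$ that was released in exchanges.

Consider an exchange at level $i$. Afterwards, all types in $F$ have level $i+1$, so later exchanges at levels up to $i$ do not affect them. If $i+1<m$, the other later iterations form an $(i+1)$-program, and we let $G$ be its outcome. If $i+1=m$, we let $G=\emptyset$. In both cases, $G\in\GG_{i+1}$ and $F\cap U=F\cap G$. So a regular exchange has $A(U\mid F)\le Q(U\mid F)+\eps$. Summing over all exchanges, the exchanged mass in $U$ is at most $\mu_U+2\eps$.

Every item with type in $U$ was accepted, and none of its mass was booked. Therefore,
\[
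 Q(U)-\eps\le\nu(U)\le A(X)+\mu_U+2\eps .
\]
All sample mass outside $U$ has been released, so
\[
 1-Q(U)\le\mu_s+\mu_x-\mu_U .
\]
Adding these inequalities and using~\eqref{eq:booked} gives $A(X)+\mu_x+\mu_b\ge1-17\eps$. The algorithm thus accepts at least $(1-17\eps)W\ge(1-22\eps)N$ items.
\end{proof}

\end{document}
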